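# Distributed Nash Equilibrium Seeking with Polylogarithmically Many Network Averages for Restricted Strongly Monotone Games with a Fixed-Dimensional Linear Aggregate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex game of $m$ agents with compact strategy sets is considered. The agents are coupled through a linear aggregate of dimension $l$, and their gradients are Lipschitz in the aggregate. They communicate over a time-varying directed network with doubly stochastic weights and mixing time $\tau$. Under restricted $\gamma$-strong monotonicity, a deterministic algorithm reaches distance $\varepsilon$ from the Nash equilibrium (NE) in $\tau\cdot\mathrm{poly}(l,\log(m\Lambda/(\gamma\varepsilon)))$ rounds, where $\Lambda$ bounds the data. Each message is one number with logarithmically many bits, and the game need not be monotone. The result follows from a theorem with no monotonicity assumption of any kind: in $\tau\cdot\mathrm{poly}(l,\log(m\Lambda/\varepsilon))$ rounds, the agents compute the marginals of an $\varepsilon$-solution of the expected variational inequality. The polynomial has large degree, and local arithmetic is not counted.

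**Keywords:** Distributed NE seeking · Aggregative game · Restricted strong monotonicity · Communication complexity · Expected variational inequality

## 1 Introduction

In an aggregative game, each agent is affected by the others only through an average, such as the supply in a market. The strategy profile grows with the population, while the average has only a few coordinates. It is natural to ask whether these few coordinates determine how much communication an equilibrium requires.

Distributed algorithms that track the aggregate were studied by Koshal *et al.* [1]. Huang *et al.* [2] obtained linear convergence for strongly monotone games with a constant number of rounds per iteration. The starting point of this paper is the work of Zhu *et al.* [3], who consider time-varying directed networks and assume only *restricted* strong monotonicity, that is, strong monotonicity relative to the NE. Their bound on the number of iterations is at best of order $\kappa^2\log(1/\varepsilon)$, where $\kappa$ is the Lipschitz constant of the game mapping divided by $\gamma$. For general games under the same assumption, Tatarenko and Nedić [4] obtain order $\kappa^2\log(1/\varepsilon)$ over a network, and operator extrapolation [5] obtains order $\kappa\log(1/\varepsilon)$ with full information.

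Cutting-plane methods avoid the polynomial dependence on $\kappa$. They give accuracy certificates for convex problems [6] and compute correlated equilibria [7]. The closest earlier results are those of Zhang *et al.* [8], who solve expected variational inequalities for arbitrary bounded mappings, and Anagnostides *et al.* [9], who solve variational inequalities under the Minty condition. Both take time polynomial in the dimension of the whole profile, and hence in $m$. To our knowledge, every earlier bound for the games of [3] is at least polynomial in one of $\kappa$, $m$ and $1/\varepsilon$, even for fixed $l$.

The obstacle is that restricted monotonicity compares profiles only with the unknown NE. When the aggregate is frozen at a trial value, the remaining local problems need not be monotone, so the usual coordination by prices does not apply. Mixed strategies restore convexity, but they make the aggregate fluctuate.

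This paper makes three contributions. Firstly, for restricted strongly monotone aggregative games with compact strategy sets and gradients Lipschitz in the aggregate, the NE is approximated with a number of network averages that is polynomial in $l$ and polylogarithmic in $m$, $\Lambda/\gamma$ and $1/\varepsilon$ simultaneously (Theorem 2). Secondly, when the monotonicity assumption is dropped altogether, the same algorithm computes the marginals of an approximate solution of the expected variational inequality (Theorem 1). Thirdly, the proof introduces perturbations at geometrically decreasing scales that serve two purposes. They allow the mixed strategies to be correlated so that the aggregate is almost constant, and the error they cause is matched by information about the location of the equilibrium.

Section 2 states the problem and two standard tools. Section 3 constructs the algorithm, and Sect. 4 analyzes it. Section 5 gives a non-monotone Nash-Cournot example, and Sect. 6 concludes.

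## 2 Problem Statement

There are $m\ge2$ agents. Agent $j$ chooses $x_j\in\Omega_j\subset\mathbb R^{l_j}$ and faces the problem

$$\min_{x_j\in\Omega_j}J_j(x_j,\delta(x)),\qquad \delta(x)=\frac1m\sum_{i=1}^mA_ix_i\in\mathbb R^l. \tag{1}$$

The model of [3] has $A_j=I$. Put $\Omega=\prod_j\Omega_j$ and

$$G_j(x_j,y)=\nabla_1J_j(x_j,y)+\tfrac1mA_j^\top\nabla_2J_j(x_j,y),\qquad \Psi(x)=\big(G_j(x_j,\delta(x))\big)_{j=1}^m .$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathbb B$ is the closed unit ball of $\mathbb R^l$, and $\mathbf e_i$ is the $i$th coordinate vector. All probability laws below have finite support.

**Definition 1.** A profile $x^*\in\Omega$ is an NE if each $x_j^*$ solves (1) with the other strategies fixed. A law $\pi$ on $\Omega$ is an $\varepsilon$-solution of the expected variational inequality (EVI) [8] if

$$\mathbb E_{x\sim\pi}\langle\Psi(x),x-u\rangle\le\varepsilon\qquad\forall u\in\Omega. \tag{2}$$

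**Assumption 1.** Each $\Omega_j$ is nonempty, convex and compact. Each $J_j$ is continuously differentiable, and $J_j(x_j,\delta(x))$ is convex in $x_j$ when the other strategies are fixed.

An NE then satisfies $\langle\Psi(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$ [10].

**Assumption 2.** There is $\Lambda\ge1$ such that, for all $j$ and $x_j\in\Omega_j$, the vectors $x_j$, $A_jx_j$ and $G_j(x_j,0)$ have norm at most $\Lambda$, and $G_j(x_j,\cdot)$ is $\Lambda$-Lipschitz.

**Assumption 3.** There are an NE $x^*$ and $\gamma\in(0,1]$ with $\langle\Psi(x)-\Psi(x^*),x-x^*\rangle\ge\gamma\|x-x^*\|^2$ for all $x\in\Omega$.

**Assumption 4.** The directed graph of round $k$ has a doubly stochastic weight matrix $W(k)$, whose $j$th row is known to agent $j$. There is an integer $\tau\ge1$ with $\|W(k+\tau-1)\cdots W(k)-\frac1m\mathbf 1\mathbf 1^\top\|\le\frac12$ for all $k$.

**Remark 1.** If the second singular value of each $W(k)$ is at most $\lambda<1$, one may take $\tau=\lceil1/(1-\lambda)\rceil$. Assumption 4 also covers graphs that are only jointly strongly connected over windows of bounded length, provided they have self-loops and their positive weights are bounded below [11]. The value of $\tau$ may itself depend on $m$.

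Agent $j$ knows its index, $\Omega_j$, $A_j$ and the numbers $m,l,\Lambda,\tau$, and it can evaluate $G_j$. In one round it sends one number to its out-neighbors. Local arithmetic is exact and is not counted. A quantity is *public* if all agents hold identical copies of it. A matrix is *distributed* if each agent holds its own rows.

**Lemma 1.** *Let $0<\xi\le1\le V$, and let each agent hold a number in $[-V,V]$. A public number within $\xi$ of their sum can be computed in $O(\tau\log(mV/\xi))$ rounds, with messages of $O(\log(\tau mV/\xi))$ bits.*

*Proof.* Round the inputs to multiples of $\xi/m$. After $k=O(\tau\log(mV/\xi))$ averaging rounds, all values are within $\xi/(8m^2)$ of the mean of the rounded inputs. Sending messages with precision $\xi/(8m^2k)$ adds an error of at most $\xi/(8m^2)$, because stochastic matrices do not increase the maximum norm. Each agent multiplies its value by $m$ and rounds to a multiple of $\xi/m$. This gives the exact sum of the rounded inputs. ∎

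In particular, for a distributed matrix $X$, the agents can approximate $X^\top X$ symmetrically within $\xi^2/4$ and add $\xi^2I/2$. The result is a public matrix $Q$ with

$$X^\top X\prec Q\preceq X^\top X+\xi^2I. \tag{3}$$

The next lemma is the certificate principle of [6–8], together with a two-level form of it. It requires neither monotonicity nor continuity.

**Lemma 2.** *(a) Let $\mathcal X\subset\mathbb R^d$ be nonempty, convex and compact. Let $H:\mathcal X\to\mathbb R^d$ satisfy $|\langle H(x),x-u\rangle|\le V$ for $x,u\in\mathcal X$, and let $0<\xi\le V$. Then $O(d\log(2V/\xi))$ evaluations of $H$ give a law on the evaluated points with $\mathbb E\langle H(x),x-u\rangle\le\xi$ for all $u\in\mathcal X$.*

*(b) Let $\mathcal X_0\subset\mathbb R^d$ be a public convex compact set. Let agent $j$ hold a convex compact set $\mathcal X_j$ and bounded maps $H_{0j},H_j$ of $(x_0,x_j)$. The agents can compute a public law of $x_0$, and local laws of $x_j$ given $x_0$, such that*

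$$\mathbb E\Big[\Big\langle\sum_jH_{0j},x_0-u_0\Big\rangle+\sum_j\langle H_j,x_j-u_j\rangle\Big]\le\xi$$

*for all $u_0\in\mathcal X_0$ and $u_j\in\mathcal X_j$. If $V\ge1\ge\xi$ and $V$ bounds all the maps and diameters, this takes $O(d\log(mV/\xi))$ steps. Each step consists of one local use of (a) per agent and $d$ sums.*

*Proof.* (a) Work in the affine hull of $\mathcal X$. Query the centroid $x_t$ of the current set and keep the points $u$ with $\langle H(x_t),x_t-u\rangle\ge0$. If this function vanishes on $\mathcal X$, return $x_t$. Otherwise Grünbaum's inequality [12] says that at most a fraction $1-1/e$ of the volume remains.

Suppose that some $u$ has $\langle H(x_t),x_t-u\rangle>\xi$ for every $t$. Then $u+\frac{\xi}{2V}(\mathcal X-u)$ survives all cuts, which is impossible after $O(d\log(2V/\xi))$ steps. Thus $\max_u\min_t\langle H(x_t),x_t-u\rangle\le\xi$, and the minimax theorem supplies the law.

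(b) For a given $x_0$, agent $j$ applies (a) to $H_j(x_0,\cdot)$ with accuracy $\xi/(3m)$. The agents sum the resulting expectations of $H_{0j}$ within $\xi/(3V)$. Apply (a) on $\mathcal X_0$ to this public map, with accuracy $\xi/3$, and add the three errors. ∎

## 3 Algorithm Design

Fix $\varepsilon\in(0,1)$, and put $C=2\Lambda^3$ and $\eta=\varepsilon/(9C)$. Let $n$ be the least positive integer with $12(l+nl^2)2^{-n}\le\eta$, and set

$$\nu=l+nl^2,\qquad K=14nl^2\nu,\qquad M=\max\{m,2K\},\qquad R=4\sqrt M.$$

Let $N$ be the least positive integer with

$$4^N>e^l\,(1+12NK^2l^3/\eta^2)^l. \tag{4}$$

Then $n=O(\log(l/\eta))$ and $N=O(l\log(l/\eta))$. If $M>m$, agent 1 simulates auxiliary agents $m+1,\dots,M$. From now on, sums over $j$ run to $M$ unless stated otherwise.

A count is called *moderate* if it is bounded by a fixed polynomial in $l$ and $\log(m/\eta)$. A magnitude is *polynomially bounded* if it is bounded by a fixed polynomial in $m$, $l$ and $1/\eta$.

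**Local responses.** Write $\hat A_j=A_j/\Lambda$ and $\mathrm{sg}(z)=z/\|z\|$, with $\mathrm{sg}(0)=0$. For $s\in\mathbb R^l$, let $\delta_s$ be $\Lambda$ times the projection of $s/m$ onto $\mathbb B$. Given $y,s\in\mathbb R^l$, agent $j\le m$ applies Lemma 2(a) on $\Omega_j$, with $V=4C$ and accuracy $C\eta/m$, to

$$x_j\mapsto G_j(x_j,\delta_s)+C\hat A_j^\top\,\mathrm{sg}(\hat A_jx_j-y).$$

Denote the resulting law by $\mu_j(y,s)$, and put $g_j(y,s)=-\mathbb E\,\mathrm{sg}(\hat A_jx_j-y)$. For $j>m$, put $g_j(y,s)=\mathrm{sg}(y)$. In all cases $g_j(y,s)\in\mathbb B$. Here $y$ is an intended contribution to the aggregate, and $s$ is a forecast of the total.

**Probes.** A probe takes a public invertible $l\times l$ matrix $S$ with $\|S\|\le2$ and local centers $\zeta_j\in\mathbb R^l$. The agents first compute a public $s$ with $\|s-\sum_j\zeta_j\|\le\eta$.

Let $(\iota,k,\sigma)$ be uniform on $\{1,\dots,l\}\times\{1,\dots,n\}\times\{\pm1\}$. Put $\chi_0=1$ and $\chi_i=\sigma2^{-k}\mathbf 1\{\iota=i\}$ for $i\ge1$. A parameter $\theta_j=(\theta_j^0,\dots,\theta_j^l)\in\mathbb B^{l+1}$ defines the random contribution

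$$y_j=\zeta_j+2S\sum_{i=0}^l\chi_i\theta_j^i=\zeta_j+2S\big(\theta_j^0+\sigma2^{-k}\theta_j^\iota\big). \tag{5}$$

Each agent has its own copy of $(\iota,k,\sigma)$, independent of its $\theta_j$. Abbreviate $g_j=g_j(y_j,s)$, and define

$$H_j^i(\theta_j)=2S^\top\mathbb E[\chi_ig_j\mid\theta_j],\qquad o_0=0,\qquad o_i=K\mathbf e_i\quad(i\ge1).$$

Apply Lemma 2(b), with accuracy $\eta$, to the following data:

- the public variable $(p_0,\dots,p_l)\in(R_0\mathbb B)^{l+1}$, where $R_0=32Ml/\eta$, with the map $(\sum_j\theta_j^i-o_i)_{i}$;
- the local variables $\theta_j\in\mathbb B^{l+1}$, with the maps $(H_j^i(\theta_j)-p_i)_i$.

This gives agent $j$ a law of $\theta_j$, and hence of $y_j$. Under this law let $g_j^i=\mathbb E[\chi_ig_j]$. For $i\ge1$, compute a public $r_i$ within $\eta/(4Ml)$ of $\frac1M\sum_jg_j^i$.

Choose $i^*\ge1$ to maximize $\|S^\top r_i\|$, and write $r=r_{i^*}$, $\chi=\chi_{i^*}$ and $\hat g_j=g_j^{i^*}$. Note that $\|r\|\le1$. For $a\in\mathbb B^M$ and $q\in\mathbb B$, the probe defines

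$$\begin{aligned}\rho(a)&=\sum_j\mathbb E\langle g_j,y_j-a_j\rangle,\\ \psi_j(a_j,q)&=c_j-\langle\hat g_j,a_j\rangle+\langle h_j,q\rangle,\\ f(a,q)&=\rho(a)-\sum_j|\psi_j(a_j,q)|,\end{aligned} \tag{6}$$

where $c_j=\mathbb E[\chi\langle g_j,y_j\rangle]$ and $h_j=\mathbb E[\chi y_j]$. The function $f$ is concave. For $b\in[-1,1]^M$, define also the affine function

$$F(a,q;b)=\rho(a)+\sum_jb_j\psi_j(a_j,q).$$

The *$b_j$-biased law* of agent $j$ is its probe law reweighted by the density $1+b_j\chi$. This changes only the conditional law of the sign $\sigma$.

A point $a\in\mathbb B^M$ is a *candidate* if, for each probe made so far, some $q\in\mathbb B$ satisfies $f(a,q)\ge4\eta$. Informally, candidates are the deviations in (2) that no biased probe has yet made unprofitable. The algorithm encloses them in a tube

$$\mathcal T(U,S)=\{a:\ \text{there is } w\in\mathbb R^d \text{ with } \|w\|\le R \text{ and } a_j-U_jw\in S\mathbb B\ \ \forall j\},$$

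where $U=\mathrm{col}(U_1,\dots,U_M)$ is distributed and $\|U\|\le1$. Each phase adds a moderate number of columns to $U$ and shrinks $S\mathbb B$ in one direction, until no candidate remains.

---

**Algorithm 1.** Distributed equilibrium seeking by multiscale probes

**Initialization.** Set $S=I$ and $d=0$, so that $U$ is empty.

**Step 1 (probing).** Apply Lemma 2(a) on $\{(w,z):\|w\|\le R,\ z\in S\mathbb B\}$. To evaluate the map at $(w,z)$, make a probe with centers $\zeta_j=U_jw+z$ and return $(\sum_jU_j^\top g_j^0,\sum_jg_j^0)$. Allow $\eta/2$ for the lemma and $\eta/2$ for the inexact sums. This gives probes, indexed by $t$, and public probability weights $\lambda_t$ with

$$\sum_t\lambda_t\sum_j\langle g_j^{0,t},\zeta_j^t-U_jw-z\rangle\le\eta\qquad\text{for all such }(w,z). \tag{7}$$

**Step 2 (update of the tube).** Let $r^t$ be the vector $r$ of probe $t$. Put $v_t=S^\top r^t$ and $\Delta=\sum_t\lambda_t\|v_t\|$. If $2Kl\Delta<\eta$, go to Step 3. Otherwise update $(U,S)$ as in Lemma 8 and return to Step 1.

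**Step 3 (mixing).** Number the probes of all phases $1,\dots,T$. Apply Lemma 2(b) with accuracy $\eta$. The public variables are a probability vector $\omega\in\mathbb R^T$ and $q_1,\dots,q_T\in\mathbb B$. The local variables are $a_j\in\mathbb B$. At a given point, set $b_j^t=-\operatorname{sign}\psi_j^t(a_j,q_t)$. The $\omega$-component of the map is $(f_t(a,q_t))_t$. The other components are minus the gradient of $\sum_t\omega_tF_t(a,q_t;b^t)$ in $(a,q)$, with $b$ held fixed. Under the resulting law, put

$$\bar\omega_t=\mathbb E\,\omega_t,\qquad \bar b_j^t=\mathbb E[\omega_tb_j^t]/\bar\omega_t,$$

and discard the indices with $\bar\omega_t=0$.

**Output.** Agent $j\le m$ outputs the following law $\pi_j$ and its mean $\hat x_j$. Draw $t$ from $\bar\omega$, then $y_j$ from the $\bar b_j^t$-biased law of probe $t$, and then $x_j$ from $\mu_j(y_j,s_t)$.

---

The algorithm only computes with finite laws and never samples from them, so it is deterministic.

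## 4 Convergence Analysis

The first lemma relates the local responses to the game.

**Lemma 3.** *Fix $y_1,\dots,y_M,s\in\mathbb R^l$, and draw $x_j\sim\mu_j(y_j,s)$ for $j\le m$. For $u\in\Omega$, put $a_j=\hat A_ju_j$ if $j\le m$ and $a_j=0$ otherwise. Then*

$$\mathbb E\langle\Psi(x),x-u\rangle\le C\,\big(\mathcal L(y,s;a)+\eta\big),$$

*where $\mathcal L(y,s;a)=\sum_j\langle g_j(y_j,s),y_j-a_j\rangle+\|\sum_jy_j-s\|$.*

*Proof.* The certificate that defines $\mu_j$ reads

$$\mathbb E\langle G_j(x_j,\delta_s),x_j-u_j\rangle+C\,\mathbb E\|\hat A_jx_j-y_j\|\le C\langle g_j(y_j,s),y_j-a_j\rangle+C\eta/m.$$

Projection is nonexpansive, so $\|\delta(x)-\delta_s\|\le\frac\Lambda m\|\sum_{j\le m}\hat A_jx_j-s\|$. By Assumption 2, replacing $\delta(x)$ by $\delta_s$ therefore changes $\langle\Psi(x),x-u\rangle$ by at most

$$C\Big(\sum_{j\le m}\|\hat A_jx_j-y_j\|+\sum_{j>m}\|y_j\|+\Big\|\sum_jy_j-s\Big\|\Big).$$

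Sum the certificates, and use $\|y_j\|=\langle g_j(y_j,s),y_j-a_j\rangle$ for $j>m$. ∎

Next, the error of a probe is bounded in terms of $\|S^\top r\|$. The same inequality shows that the finite differences $\hat g_j$ of all agents are close to $r$, with a total error that has no factor $M$.

**Lemma 4.** *Every probe satisfies*

$$\sum_{i=0}^l\Big\|\sum_j\mathbb E\theta_j^i-o_i\Big\|\le\eta/4. \tag{8}$$

*If $a_j-\zeta_j'\in2S\mathbb B$ for all $j$ and $\sum_j(a_j-\zeta_j')=0$, then*

$$\rho(a)+\frac12\sum_j\|S^\top(\hat g_j-r)\|\le2Kl\|S^\top r\|+\sum_j\langle g_j^0,\zeta_j-\zeta_j'\rangle+2\eta. \tag{9}$$

*Proof.* Put $\bar p_i=\mathbb Ep_i$ and $D_i=\sum_j\|2S^\top g_j^i-\bar p_i\|$, and let $D$ be the left side of (8). By (5),

$$\rho_0:=\sum_{i,j}\mathbb E\langle H_j^i(\theta_j),\theta_j^i\rangle=\sum_j\mathbb E\langle g_j,y_j-\zeta_j\rangle\ge-6M.$$

The terms $\langle p_i,\theta_j^i\rangle$ cancel in the certificate of the probe. Maximizing over its comparison points gives

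$$\rho_0+\sum_{i=0}^lD_i+R_0D\le K\sum_{i=1}^l\|\bar p_i\|+\eta.$$

Let $\tilde r_i=\frac1M\sum_jg_j^i$. Then $\|2S^\top\tilde r_i-\bar p_i\|\le D_i/M$. Since $M\ge2K$, it follows that

$$K\|\bar p_i\|\le2K\|S^\top\tilde r_i\|+D_i/2,\qquad \sum_j\|S^\top(g_j^i-\tilde r_i)\|\le D_i.$$

Consequently,

$$\rho_0+D_0+\frac12\sum_{i\ge1}\sum_j\|S^\top(g_j^i-\tilde r_i)\|+R_0D\le2K\sum_{i\ge1}\|S^\top\tilde r_i\|+\eta. \tag{10}$$

For $i\ge1$ we have $\|\tilde r_i\|\le\frac12$, so the right side is at most $Ml+1$. Hence $R_0D\le8Ml$, which is (8).

Now write $a_j-\zeta_j'=2Sz_j$, with $z_j\in\mathbb B$ and $\sum_jz_j=0$. Then

$$\rho(a)-\sum_j\langle g_j^0,\zeta_j-\zeta_j'\rangle=\rho_0-\sum_j\langle2S^\top g_j^0-\bar p_0,z_j\rangle\le\rho_0+D_0.$$

In the double sum of (10), keep only $i=i^*$. Replacing each $\tilde r_i$ by $r_i$ then costs at most $\eta/4$ on the left and $\eta/2$ on the right. The choice of $i^*$ gives (9). ∎

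The following lemma shows that the agents can choose their biases separately and still be correlated so that the total is almost constant. This is an approximate form of joint mixability [13]. Each rounding step uses the vertex argument behind the Shapley–Folkman lemma [14], and the error left at one scale is cancelled at the next.

**Lemma 5.** *For every probe and every $b\in[-1,1]^M$, there is a joint law of $(y_1,\dots,y_M)$ whose marginals are the $b_j$-biased laws and for which*

$$\mathbb E\,\mathcal L(y,s;a)\le\max_{q\in\mathbb B}F(a,q;b)+3\eta\qquad\forall a\in\mathbb B^M.$$

*Proof.* Call $(\theta_j,\iota_j,k_j)$ the type of agent $j$. Biasing preserves the law of the type. Given the type, the sign $\sigma_j$ has mean $\beta_j=b_j2^{-k_j}\mathbf 1\{\iota_j=i^*\}\in[-\frac12,\frac12]$. Put $z_j=\theta_j^0+\sigma_j2^{-k_j}\theta_j^{\iota_j}$, so that $\|z_j\|\le\frac32$.

Consider the following functions of a type:

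$$\theta_j^0+\beta_j2^{-k_j}\theta_j^{\iota_j},\qquad\theta_j^i\,\mathbf 1\{(\iota_j,k_j)=(i,k)\}\quad(1\le i\le l,\ 1\le k\le n).$$

They have $\nu$ real coordinates in all. Take the polytope of all $M$-tuples of type laws, on the given supports, for which the expectations of these functions have the same sums over $j$ as in the probe.

At a vertex of this polytope, at most $\nu$ of the laws are not point masses. Indeed, $\nu+1$ such laws would provide $\nu+1$ independent two-sided perturbations, and a nonzero combination of them would preserve the $\nu$ sums. Draw a random vertex whose mean is the given tuple, and condition on it.

The agents whose laws are not point masses draw their types from these laws, and then their signs with means $\beta_j$. Let $\xi_0$ be the sum of the deviations of their $z_j$ from the conditional means. Then $\|\xi_0\|\le3\nu$, and $\xi_0$ has conditional mean zero.

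Every other agent has a fixed type. Let $\mathcal J_k$ consist of those with $k_j=k$, and let $B_k$ be the matrix whose $i$th column is $\sum_{j\in\mathcal J_k,\,\iota_j=i}\theta_j^i$. By (8) and the preserved sums, this column is within $\nu+1$ of $\frac K{nl}\mathbf e_i$. The smallest singular value of $B_k$ is therefore at least

$$14l\nu-\sqrt l\,(\nu+1)\ge12\nu.$$

The signs in $\mathcal J_1,\dots,\mathcal J_n$ are chosen in turn. Suppose that $\xi_{k-1}$ has conditional mean zero and norm at most $3\nu2^{-(k-1)}$. Put $\phi=-2^kB_k^{-1}\xi_{k-1}$. Then $\|\phi\|\le\frac12$, so the vector $(\beta_j+\phi_{\iota_j})_{j\in\mathcal J_k}$ lies in $[-1,1]^{\mathcal J_k}$.

Round this vector without bias to a vertex of the section of the cube on which $\alpha\mapsto\sum_{j\in\mathcal J_k}\alpha_j\theta_j^{\iota_j}$ keeps its value. At most $l$ coordinates of the vertex differ from $\pm1$. Round these without bias as well, and take the result as the signs $\sigma_j$. Then

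$$\xi_k:=\xi_{k-1}+2^{-k}\sum_{j\in\mathcal J_k}(\sigma_j-\beta_j)\theta_j^{\iota_j}=2^{-k}\sum_{j\in\mathcal J_k}(\sigma_j-\beta_j-\phi_{\iota_j})\theta_j^{\iota_j}$$

has conditional mean zero and norm at most $2l2^{-k}\le3\nu2^{-k}$. This continues the induction.

The matrix $B_k$ is determined by the first vertex, so $\phi$ has conditional mean zero. Hence each $\sigma_j$ has conditional mean exactly $\beta_j$, and all marginals are the required ones. The sum of the conditional means of the $z_j$ is one of the preserved sums. Therefore $\sum_j(z_j-\mathbb Ez_j)=\xi_n$, and

$$\Big\|\sum_j(y_j-\mathbb Ey_j)\Big\|\le12\nu2^{-n}\le\eta.$$

Under the biased laws, $\sum_j\mathbb Ey_j=\sum_j\zeta_j+2S\sum_j\mathbb E\theta_j^0+\sum_jb_jh_j$. By (8) and the choice of $s$, every outcome satisfies $\|\sum_jy_j-s\|\le\|\sum_jb_jh_j\|+3\eta$. The first term of $\mathcal L$ depends only on the marginals, and its expectation is $\rho(a)+\sum_jb_j(c_j-\langle\hat g_j,a_j\rangle)$. Adding the two terms proves the claim. ∎

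It remains to eliminate the candidates. The next three lemmas concern one phase, after Step 1, and assume that all candidates lie in $\mathcal T(U,S)$. For a candidate $a$, write $a_j=U_jw+SE_j$ with $\|w\|\le R$ and $E_j\in\mathbb B$. Let $E$ be the $M\times l$ matrix with rows $E_j^\top$. Let $X_t$ and $Y_t$ be the distributed matrices with $j$th rows $(-(\hat g_j^t)^\top U_j,\ c_j^t)$ and $(h_j^t)^\top$, respectively.

**Lemma 6.** *If $2Kl\Delta<\eta$, there is no candidate. Otherwise, for every candidate there are $q_t\in\mathbb B$ and vectors $e_t$ such that*

$$Ev_t=X_t\,\mathrm{col}(w,1)+Y_tq_t+e_t,\qquad\sum_t\lambda_t\|e_t\|\le4Kl\Delta. \tag{11}$$

*Proof.* Choose $q_t$ with $f_t(a,q_t)\ge4\eta$. Apply (9) with $\zeta_j'=U_jw+z$ and $z=\frac1MS\sum_jE_j$. Averaging over $t$ and using (7) gives

$$\sum_t\lambda_t\sum_j\Big(|\psi_j^t(a_j,q_t)|+\tfrac12\|S^\top(\hat g_j^t-r^t)\|\Big)\le2Kl\Delta-\eta.$$

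This proves the first claim. By (6), the identity in (11) holds when the $j$th entry of $e_t$ is $-\psi_j^t(a_j,q_t)-\langle S^\top(\hat g_j^t-r^t),E_j\rangle$. The displayed inequality bounds $\sum_t\lambda_t\|e_t\|_1$ by $4Kl\Delta$. ∎

Adding all the unknowns $q_t$ to $w$ would multiply the dimension in every phase. The next lemma replaces them by at most $2l^3$ unknowns, however many probes there are. It uses a basis of maximal volume, also called a barycentric spanner [15].

**Lemma 7.** *Let $2Kl\Delta\ge\eta$, and let $d$ be moderate. With a moderate number of sums, the agents can compute a public vector $\bar r\in\mathbb B$ with $\|S^\top\bar r\|\ge\Delta/l$ and a distributed matrix $Z$ with the following property. Put $v=S^\top\bar r/\|S^\top\bar r\|$. For every candidate there is a vector $w_1$, of dimension at most $2l^3$, with*

$$\|Ev-Z\,\mathrm{col}(w,1,w_1)\|\le10Kl^3. \tag{12}$$

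*Both $\|Z\|$ and $\|w_1\|$ are polynomially bounded.*

*Proof.* Apply (3) to $X=[X_1,Y_1,X_2,Y_2,\dots]$ with $\xi=\eta/(2R+4)$. Then $Q$ is the exact Gram matrix of $X$ with the rows of $(Q-X^\top X)^{1/2}$ appended. Append these rows to $X$, and append zero rows to $E$. Each error in (11) grows by at most $\xi(R+2)=\eta/2\le Kl\Delta$. Thus (11) holds for the enlarged matrices with the bound $5Kl\Delta$. Let $\Pi_t$ be the orthogonal projector onto the range of the enlarged $Y_t$. Its rank is at most $l$.

In the set $\{\sum_t\lambda_t\alpha_tv_t:|\alpha_t|\le1\}$, choose a basis of its span with maximal volume, say

$$\bar v_i=\sum_t\lambda_t\alpha_{it}v_t,\qquad i=1,\dots,l',\quad l'\le l.$$

By Cramer's rule, every point of the set has coordinates in $[-1,1]$ in this basis. Write $v_t=\sum_k\beta_{tk}\bar v_k$. Taking $\alpha_t=\operatorname{sign}\beta_{tk}$ shows that $\sum_t\lambda_t|\beta_{tk}|\le1$ for each $k$. It follows that $\Delta\le\sum_k\|\bar v_k\|$. After relabeling, $\|\bar v_1\|\ge\Delta/l$. Set $\bar r=\sum_t\lambda_t\alpha_{1t}r^t$, so that $\bar r\in\mathbb B$ and $S^\top\bar r=\bar v_1$.

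Multiply (11) by $\lambda_t\alpha_{it}(I-\Pi_t)$ and sum over $t$. All the $q_t$ disappear. For $\mathcal E=\mathrm{col}(E\bar v_1,\dots,E\bar v_{l'})$, the result is

$$(I-P)\mathcal E=\bar X\,\mathrm{col}(w,1)+\bar e,\qquad\|\bar e\|\le5Kl^{3/2}\Delta,$$

where the blocks of $P$ and $\bar X$ are

$$P_{ik}=\sum_t\lambda_t\alpha_{it}\beta_{tk}\Pi_t,\qquad\bar X_i=\sum_t\lambda_t\alpha_{it}(I-\Pi_t)X_t.$$

Each block of $P$ has nuclear norm at most $l$, so $P$ has nuclear norm at most $l^3$. Its singular value decomposition therefore gives $P=P_1+P_2$ with $\operatorname{rank}P_1\le2l^3$ and $\|P_2\|\le\frac12$. Let the columns of $O$ be an orthonormal basis of the range of $P_1$, and put $w_1=O^\top P_1\mathcal E$. Then

$$\mathcal E=(I-P_2)^{-1}[\bar X,\ O]\,\mathrm{col}(w,1,w_1)+(I-P_2)^{-1}\bar e.$$

Take the first block, divide by $\|\bar v_1\|$, and delete the appended rows. This defines $Z$ and gives (12), since the error is at most $10Kl^{5/2}$. The norm bounds follow from $\eta/(2Kl)\le\Delta\le2$, from $\|\mathcal E\|\le\sqrt{lM}\,\Delta$, and from $\|y_j\|\le R+8$ in every probe.

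Finally, $Q$ determines an orthonormal basis of the range of the enlarged $X$, in the form of $X$ times a public matrix. In this basis all the $X_t$, $Y_t$ and $\Pi_t$ have public coordinates, and the $\Pi_t$ vanish on the orthogonal complement. Hence $Z$ equals $X$ times a public matrix, and each agent can compute its own row. ∎

The error in (12) is bounded in Euclidean norm, with no factor $M$ or $d$. A Euclidean ball is close, in the maximum norm, to a subspace of low dimension. This fact goes back to Kashin [16], and an explicit version follows from DeVore's matrices [17]. It turns (12) into an improvement for every agent.

**Lemma 8.** *In the setting of Lemma 7, suppose that fewer than $N$ updates have been made. Put*

$$S^+=\sqrt{1+1/N}\;S\,(I-\tfrac12vv^\top). \tag{13}$$

*With a moderate number of sums, the agents can compute a distributed $U^+$ with $\|U^+\|\le1$ such that all candidates lie in $\mathcal T(U^+,S^+)$. The number of new columns is at most a moderate number that does not depend on $d$.*

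*Proof.* Since $S$ starts at $I$, (13) gives $\|S^+\|\le\sqrt e<2$. Put $K_1=10Kl^3$ and $\vartheta=1/(2\sqrt N)$, and let $p$ be the least prime with $p\ge4K_1^2\vartheta^{-2}\log_2M$.

Assign to agent $j$ the polynomial over $\mathbb F_p$ whose coefficients are the binary digits of $j-1$. Let the row $\Phi_j\in\mathbb R^{p^2}$ be the indicator of its graph divided by $\sqrt p$. Two different polynomials agree in at most $\log_2M$ points. Thus $\Phi$ has unit rows, with pairwise inner products in $[0,\vartheta^2/(4K_1^2)]$.

Let $z$ be the vector inside the norm in (12), and let $z'$ retain only its entries of absolute value above $\vartheta/2$. Then $\|z'\|_1\le2K_1^2/\vartheta$. For $w_2=\Phi^\top z'$ we obtain $\|w_2\|\le2K_1^2/\vartheta$ and

$$\|z-\Phi w_2\|_\infty\le\|z-z'\|_\infty+\|z'-\Phi\Phi^\top z'\|_\infty\le\vartheta.$$

Put $w'=\mathrm{col}(w,1,w_1,w_2)$ and $U_j'=[U_j,\ 0]+Sv\,[Z_j,\ \Phi_j]$. Then $a_j-U_j'w'=SE_j'$, where the component of $E_j'$ along $v$ has size at most $\vartheta$ and the orthogonal component has norm at most 1. Hence

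$$\|(S^+)^{-1}SE_j'\|^2\le\frac{1+4\vartheta^2}{1+1/N}=1.$$

It remains to normalize $U'$. Apply (3) to $U'$, taking for $\xi$ the reciprocal of a polynomial bound on $\|w'\|$. Set $U^+=U'Q^{-1/2}$ and $w^+=Q^{1/2}w'$. Then $\|U^+\|\le1$, $U^+w^+=U'w'$, and

$$\|w^+\|\le\|U'w'\|+1\le\|a\|+\sqrt M\,\|S^+\|+1\le R.$$

At most $1+2l^3+p^2$ columns have been added. ∎

The main results can now be stated. The first does not use Assumption 3.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds under Assumptions 1, 2 and 4. For every $\varepsilon\in(0,1)$, Algorithm 1 stops after*

$$O\big(\tau\,[\,l\log(m\Lambda/\varepsilon)\,]^c\big)$$

*rounds, with messages of $O(\log(\tau ml\Lambda/\varepsilon))$ bits. Agent $j$ evaluates $G_j$ at most $O(l_j[\,l\log(m\Lambda/\varepsilon)\,]^c)$ times. The laws $\pi_1,\dots,\pi_m$ are the marginals of an $\varepsilon$-solution of the EVI.*

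*Proof.* Firstly, the number of phases is bounded by the standard comparison of determinant and trace. Let $\Gamma=(SS^\top)^{-1}$. By (13),

$$\Gamma^+=\frac1{1+1/N}\Big(\Gamma+\frac{3\bar r\bar r^\top}{\|S^\top\bar r\|^2}\Big),\qquad\det\Gamma^+=\frac{4\det\Gamma}{(1+1/N)^l}.$$

At each update $\|\bar r\|\le1$ and $\|S^\top\bar r\|\ge\eta/(2Kl^2)$, so the trace grows by at most $12K^2l^4/\eta^2$. After $N$ updates we would have

$$4^Ne^{-l}\le\det\Gamma\le(\operatorname{tr}\Gamma/l)^l\le(1+12NK^2l^3/\eta^2)^l,$$

contrary to (4). Thus there are fewer than $N$ updates. By Lemma 8, $d$ stays moderate and $\|S\|<2$ throughout.

Each use of Lemma 2 that involves communication therefore has moderate dimension and polynomially bounded maps and diameters. These uses are nested to a constant depth. So the total numbers of probes, sums and local responses are moderate. All transmitted magnitudes and inverse tolerances are polynomially bounded, and a local response takes $O(l_j\log(m/\eta))$ evaluations of $G_j$. Lemma 1 now gives the stated complexity bounds.

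Next, consider correctness. The initial tube contains $\mathbb B^M$, and new probes can only remove candidates. By Lemma 8, the tube always contains all candidates. By Lemma 6, none is left when Step 3 starts.

The certificate of Step 3 states that, for all comparison points $(\omega',q',a')$,

$$\mathbb E\sum_t\Big[(\omega_t-\omega_t')f_t(a,q_t)+\omega_t\big(F_t(a',q_t';b^t)-f_t(a,q_t)\big)\Big]\le\eta.$$

Here we used that $F_t(\cdot,\cdot\,;b^t)$ is affine and agrees with $f_t$ at $(a,q_t)$. Optimize over $\omega'$ and $q'$. Since each $f_t$ is concave and $\mathbb Ea$ is not a candidate,

$$\sum_t\bar\omega_t\max_{q\in\mathbb B}F_t(a',q;\bar b^t)\le\eta+\min_tf_t(\mathbb Ea,\mathbb Eq_t)<5\eta\qquad\forall a'\in\mathbb B^M. \tag{14}$$

Define $\pi$ by drawing $t$ from $\bar\omega$, then $y$ from the joint law of Lemma 5 for probe $t$ and biases $\bar b^t$, and then the $x_j$ independently from $\mu_j(y_j,s_t)$. Its marginals are the $\pi_j$. By Lemmas 3 and 5 and (14),

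$$\mathbb E_\pi\langle\Psi(x),x-u\rangle\le C(5\eta+3\eta+\eta)=\varepsilon\qquad\forall u\in\Omega.\qquad ∎$$

**Theorem 2.** *Let Assumptions 1–4 hold, let $\gamma$ be known, and let $\varepsilon\in(0,1)$. Run Algorithm 1 with accuracy $\gamma\varepsilon^2$. After*

$$O\Big(\tau\Big[\,l\log\frac{m\Lambda}{\gamma\varepsilon}\Big]^c\Big)$$

*rounds, with messages of $O(\log(\tau ml\Lambda/(\gamma\varepsilon)))$ bits, the agents hold $\hat x\in\Omega$ with $\|\hat x-x^*\|\le\varepsilon$.*

*Proof.* Assumption 3 and $\langle\Psi(x^*),x-x^*\rangle\ge0$ give $\langle\Psi(x),x-x^*\rangle\ge\gamma\|x-x^*\|^2$ on $\Omega$. Take $u=x^*$ in (2). Since $\hat x=\mathbb E_\pi x$, Jensen's inequality gives

$$\gamma\|\hat x-x^*\|^2\le\gamma\,\mathbb E_\pi\|x-x^*\|^2\le\gamma\varepsilon^2.$$

The complexity bounds are those of Theorem 1. ∎

**Remark 2.** Neither theorem requires $\Psi$ to be Lipschitz in the agents' own strategies. Without Assumption 3, convexity and (2) imply that the expected gains from fixed unilateral deviations sum to at most $\varepsilon$. Thus $\pi$ is an approximate *average* coarse correlated equilibrium [8], which does not bound each agent's gain separately. The local outputs specify $\pi$ through Lemma 5, but the communication needed to draw a joint sample from $\pi$ is not counted. Theorem 2 needs only the marginals.

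## 5 Illustrative Example

The following Nash-Cournot game has an explicit NE, so the assumptions can be checked by hand. Firm $j$ produces $x_j\in[0,2]$, the aggregate is the mean output, and the price is $2m+4-m\delta(x)$. For $0<\gamma<4/5$, let

$$J_j(x_j,\delta)=\mathcal C(x_j)-(2m+4-m\delta)x_j,\qquad\mathcal C'(x)=\varphi(x-1)-x+m+4,$$

where $\varphi(z)=\gamma z+z(1-z^2)^2$. With $z=x-\mathbf 1$,

$$G_j(x_j,y)=\varphi(z_j)+m(y-1),\qquad\Psi_j(x)=\varphi(z_j)+\sum_{i=1}^mz_i.$$

The derivative $\varphi'(z)=\gamma+(1-z^2)(1-5z^2)$ has minimum $\gamma-4/5$, attained at $z^2=3/5$. Each cost is convex in the firm's own output, because $\varphi'+1>0$. Moreover $\Psi(\mathbf 1)=0$ and $\langle\Psi(x),z\rangle\ge\gamma\|z\|^2$, with equality at $z=(1,-1,0,\dots,0)$. Hence Assumptions 1–3 hold with $x^*=\mathbf 1$ and $\Lambda=m+2$.

The game is not monotone. At $z_1=z_2=\sqrt{3/5}$, the quadratic form of the Jacobian is negative in the direction $(1,-1,0,\dots,0)$. This direction preserves the aggregate, and none of the maps $G_j(\cdot,y)$ is monotone.

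Here $\kappa\ge m/\gamma$, so the iteration bound of [3] is of order at least $(m/\gamma)^2\log(1/\varepsilon)$. Theorem 2 gives $O(\tau\log^c(m/(\gamma\varepsilon)))$ rounds.

## 6 Conclusion

For convex games with compact strategy sets, a linear aggregate of fixed dimension and gradients Lipschitz in that aggregate, restricted strong monotonicity suffices to approximate the NE with polylogarithmically many network averages. Without any monotonicity, the marginals of an approximate EVI solution can be computed at a cost of the same form.

The exponent $c$ is very large and has not been optimized. The result therefore concerns asymptotic communication complexity, and gradient methods remain preferable for well-conditioned games. Two questions are left open: the smallest possible exponent, and whether an approximate NE can be found at a similar cost under the Minty condition alone.
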